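# Minimax classification of high-dimensional data with approximate factor covariance structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-class Gaussian classification from $n$ observations on $p\gg n$ features, where the whitened mean difference is $s$-sparse. The covariance is a pervasive low-rank matrix plus an idiosyncratic part $\Psi$. We assume only that $\Psi\succeq I$ and that the absolute row sums of $\Psi$ are at most $M>1$. The whitening matrix then has no consistent estimator in spectral norm. We show that the Bayes error is nevertheless attainable if and only if $\varepsilon=s\ln p/n\to0$, and we determine the minimax excess risk for every $M\ne9$. It has order $\sqrt\varepsilon$ for $M<9$ and order $\varepsilon^{\omega(M)}/\ln(1/\varepsilon)$ for $M>9$, where the explicit exponent $\omega(M)$ decreases continuously from $1/2$ to $0$. The rate is attained by PCA followed by polynomially many convex programs. With conventional tuning, covariance thresholding and the linear programming discriminant both miss it by a power of $\varepsilon$ when $M>2$. The main tool is a sharp, dimension-free decay and perturbation theorem for $\Psi^{-1/2}$.

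## 1 Introduction

Let $Z$ be drawn with equal probability from $\mathcal N_p(\mu_1,\Sigma)$ or $\mathcal N_p(\mu_2,\Sigma)$, and put $\delta=\mu_2-\mu_1$. The Bayes classifier is Fisher's rule, which chooses class 2 when

$$\beta^\top\Big(Z-\frac{\mu_1+\mu_2}{2}\Big)>0,\qquad \beta=\Sigma^{-1}\delta .$$

When $p\gg n$, its plug-in version can be as bad as guessing (Bickel and Levina, 2004), so some structure is needed. One may assume sparsity of $\beta$ (Cai and Liu, 2011; Cai and Zhang, 2019), or of both $\delta$ and $\Sigma$ (Shao et al., 2011). A third possibility is to decorrelate the features before selecting among them (Zuber and Strimmer, 2009). This leads to sparsity of the whitened direction $\zeta=\Sigma^{-1/2}\delta$.

Chen and Tang (2026) proved that whitening by PCA, followed by screening, is Bayes consistent when $\zeta$ is sparse and $\Sigma$ is a low-rank matrix plus $\sigma^2I$. In that model the factors explain all of the correlation. They left open what happens in an approximate factor model, and pointed to the lack of perturbation bounds for $\Sigma^{-1/2}$.

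We address both questions under a standard weak dependence condition from factor analysis: the idiosyncratic covariance has bounded absolute row sums (Bai, 2003; Fan et al., 2013). One would expect the value $M$ of the bound to affect only constants. In fact it determines the exponent. The minimax excess risk has order

$$\sqrt{\frac{s\ln p}{n}}\quad (1<M<9),\qquad\qquad \Big(\frac{s\ln p}{n}\Big)^{\omega}\Big/\ln\frac{n}{s\ln p}\quad (M>9),$$

where $\omega=\omega(M)$ solves

$$(M-1)\,\gamma(\omega)=1,\qquad \gamma(\omega)=\sup_{t\ge0}\frac{\cosh(\omega t)-1}{\cosh t+1}.\tag{1.1}$$

Section 2 describes the classifier. Section 3 gives the matrix theorem and the matching risk bounds. Section 4 finds the minimax rates for a sparse mean difference and for estimating the whitening matrix itself. All proofs are in Section 6.

## 2 Methodology

### 2.1 Notation and settings

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_\Sigma^2=x^\top\Sigma x$. For a matrix $A$, $\|A\|_{\max}$ is its largest absolute entry and $\|A\|_{2\to\infty}$ is its largest Euclidean row norm.

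Let $|x|_{(k)}$ be the $k$th largest absolute entry of $x$, taken to be zero for $k>p$. The map $H_k$ keeps the $k$ entries of largest modulus, with ties broken by index, and sets the others to zero. Both $\|H_kx\|$ and $\|H_kx\|_1$ are norms in $x$. Put

$$x^{[0]}=H_1x,\qquad x^{[l]}=H_{2^l}x-H_{2^{l-1}}x,\qquad \mathcal V_s=\{v:\|v\|\le1,\ \|v\|_1\le\sqrt s\}.$$

The training set contains $n/2$ independent observations from each class. The sample means are $\bar X_1,\bar X_2$, and $\hat\Sigma$ is the unbiased pooled covariance. The error of a classifier given the training set is $\hat R$. The Bayes error is $R_F=\Phi(-\|\zeta\|/2)$.

### 2.2 Approximate factor model and whitening matrix

Fix $M>1$, $B\ge2$ and an integer $d\ge0$. Define the convex set of symmetric matrices

$$\mathcal C(M)=\Big\{\Psi:\ \Psi\succeq I,\ \ \max_i\sum_j|\Psi_{ij}|\le M\Big\}.$$

**Assumption 1.** $\Sigma=LL^\top+\Psi$, where $\Psi\in\mathcal C(M)$ and $L=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)^{1/2}$. The $p\times d$ matrix $U$ has orthonormal columns, $\|U\|_{2\to\infty}\le B\sqrt{d/p}$, and $p/B\le\lambda_k\le Bp$.

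The lower bound $\Psi\succeq I$ fixes the scale. The conditions on $L$ are those of Chen and Tang, whose covariance model is the endpoint $M=1$.

For positive definite $A$, let $A_\theta=\cos^2\theta\,A+\sin^2\theta\,I$. Diagonalizing $A$ gives

$$A^{-1/2}=\frac2\pi\int_0^{\pi/2}A_\theta^{-1}\,d\theta.\tag{2.1}$$

As shown in (6.1), a matrix $A$ can therefore replace $\Psi$ in whitening a vector $z$ whenever $A-\Psi$ is small on the vectors $A_\theta^{-1}z$. This property can be checked from the data even though $\|A-\Psi\|$ cannot be made small.

### 2.3 Combining LDA and PCA

Let $K$ be the power of two with $n/\ln p\le K<2n/\ln p$. Let $C_0\ge1$ be a sufficiently large constant depending on $M,B,d$.

**Algorithm 1.**

*Step 1.* Let $\Pi$ be the projection onto the $d$ leading eigenvectors of $\hat\Sigma$. Set $P=I-\Pi$, $S=P\hat\Sigma P$, $\hat\delta=P(\bar X_2-\bar X_1)$ and $A=I$.

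*Step 2.* Let $\hat\zeta$ minimize $\frac12z^\top A^{1/2}z-z^\top\hat\delta$ over $z\in B\mathcal V_s$.

*Step 3.* For each $\theta\in\{\pi i/(2n):0\le i\le n\}$ and each $l\ge0$ with $2^l\le K$, put

$$v=(A_\theta^{-1}\hat\zeta)^{[l]},\qquad k=\lceil(2^lK)^{1/2}\rceil,\qquad u=H_k\big((A-S)v\big),$$

and test whether $\|u\|\le2C_0\sqrt{k/K}\,\|v\|$. If a test fails, use its $u,v,k$ to replace $A$ by its Frobenius projection onto

$$\big\{A'\in\mathcal C(M):\ u^\top(A'-S)v\le C_0\sqrt{k/K}\,\|u\|\|v\|\big\},\tag{2.2}$$

and return to Step 2.

*Step 4.* When all tests pass, put $w=PH_K(A^{-1/2}\hat\zeta)$. Choose class 2 if $w^\top(Z-\frac12(\bar X_1+\bar X_2))>0$.

If (2.2) is empty, or more than $M^2pK$ projections are required, the algorithm aborts and returns $A=I$ and a constant classifier. Each round consists of matrix operations, sorting and two convex programs of polynomial size. We treat these operations as exact.

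### 2.4 Related works

Thresholding estimators of $\Psi$ are usually analyzed for rows in an $\ell_q$ ball with $q<1$ (Bickel and Levina, 2008; Shao et al., 2011; Fan et al., 2013). For a fixed radius, the optimal squared spectral error is $(\ln p/n)^{1-q}$ (Cai and Zhou, 2012). Our class is the endpoint $q=1$, where this approach gives no convergence. Cai and Zhang (2019) found the minimax excess risk when $\beta$ is sparse. Here even $\|\beta\|_1$ can be arbitrarily large with $s=1$. Bing and Wegkamp (2023) obtained minimax bounds for a different model, in which the latent factors carry the class signal.

Classical decay bounds for inverses assume a band structure (Demko et al., 1984). Without such geometry, Tessera (2009) showed that bounded row sums need not survive inversion. Interpolation (Shneiberg, 1974) gives invertibility on $\ell_q$ for $q$ near 2, but does not identify the critical exponent. Theorem 1 does so, including the endpoint estimate.

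Our proof of Theorem 1 tests the equation against a power of its solution, as in the Stroock–Varopoulos inequality (Varopoulos, 1985), and conjugates by weights in the spirit of Combes and Thomas (1973). The extremal matrices have the exponential growth that also underlies Tessera's example. Step 3 is the relaxation method of Agmon (1954). Checking only the constraints that the current output needs is the "round-or-cut" idea of Carr et al. (2000).

## 3 Theoretical properties

**Assumption 2.** $\|\zeta\|_0\le s$ and $1/B\le\|\zeta\|\le B$.

**Assumption 3.** $p\ge n^{1+\nu}$ for a fixed $\nu>0$.

The upper bounds use only $p\ge n$. The sparsity $s$ may grow, and the nonzero entries of $\zeta$ may be arbitrarily small. Positive constants $c,C,\varepsilon_0$, and those implicit in $\asymp$, depend only on $M,B,d,\nu$ and the fixed tuning constants.

The function $\gamma$ in (1.1) is convex and increases continuously from $0$ to $1$ on $[0,1]$. Hence $\omega=\omega(M)\in(0,1)$ is well defined for $M>2$ and decreases in $M$. Substituting $y=\sinh(t/4)$ gives

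$$\gamma(1/2)=\sup_y\frac{y^2}{(1+2y^2)^2}=\frac18,\qquad\text{so}\qquad\omega(9)=\frac12 .$$

For $0<\varepsilon\le1$, define

$$\psi(\varepsilon)=\frac{\varepsilon^{\omega}}{\ln(e/\varepsilon)},\qquad r_M(\varepsilon)=\begin{cases}\sqrt\varepsilon,&M<9,\\ \sqrt\varepsilon\,\ln(e/\varepsilon),&M=9,\\ \psi(\varepsilon),&M>9.\end{cases}$$

Our first result is deterministic.

**Theorem 1.** *Let $M>2$.*

*(a) For all $p$, $\Psi\in\mathcal C(M)$, $v\in\mathcal V_s$ and $k\ge s$,*

$$k\,|\Psi^{-1}v|_{(k)}^2\le C(s/k)^\omega,\qquad k\,|\Psi^{-1/2}v|_{(k)}^2\le C\psi(s/k).$$

*For every $k\ge s$, both bounds are attained up to constants in some dimension.*

*(b) For $0<\eta\le1$,*

$$\sup\|\Psi^{-1/2}-\Psi'^{-1/2}\|_{2\to\infty}^2\asymp\psi(\eta),$$

*where the supremum is over all $p$ and all $\Psi,\Psi'\in\mathcal C(M)$ with $\|\Psi-\Psi'\|_{\max}\le\eta$.*

We next bound the error of the classifier.

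**Theorem 2.** *Suppose Assumptions 1–3 hold and $\varepsilon=s\ln p/n\le\varepsilon_0$. With probability at least $1-Cp^{-2}$, Algorithm 1 does not abort and*

$$\|\hat\zeta-\zeta\|^2\le Cr_M(\varepsilon),\qquad \hat R-R_F\le Cr_M(\varepsilon).$$

Let $\mathcal R=\inf\sup\mathbb E(\hat R-R_F)$. The infimum is over all classifiers, linear or not, and the supremum is over all parameters satisfying Assumptions 1 and 2.

**Theorem 3.** *Suppose Assumption 3 holds and $\varepsilon\le\varepsilon_0$. Then*

$$\mathcal R\asymp r_M(\varepsilon)\qquad\text{for every }M\in(1,\infty)\setminus\{9\}.$$

*For $M=9$, we have $c\sqrt\varepsilon\le\mathcal R\le Cr_9(\varepsilon)$. For every $M>1$ and every sequence satisfying Assumption 3 with $n\to\infty$, $\mathcal R\to0$ if and only if $s\ln p/n\to0$.*

**Remark 1.** The two regimes have different sources. Weak correlations leading directly out of the support of $\zeta$ cost $\sqrt\varepsilon$. Correlation can also carry the signal through a chain of increasingly large groups of features. A group of more than about $n/\ln p$ features cannot be located, and the part of $\beta$ that reaches it can have squared norm $\psi(\varepsilon)$. This second cost dominates exactly when $M>9$.

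**Remark 2.** If the nonzero $|\zeta_j|$ exceed a sufficiently large multiple of $r_M(\varepsilon)^{1/2}$, thresholding $\hat\zeta$ recovers the support. Thus the selection consistency proved by Chen and Tang for bounded $s$ and $\ln p=o(n)$ persists for every $M$.

Two standard procedures do not attain the optimal exponent.

**Proposition 1.** *Let $M>2$, $d=0$, $s=1$ and $\varepsilon\le\varepsilon_0$, and suppose Assumption 3 holds. Let $\lambda=C_2\sqrt\varepsilon$ for a sufficiently large fixed $C_2$. For each statement below there are admissible parameters at which it holds with probability at least $1-Cp^{-2}$.*

*(a) Let $\tilde\Sigma$ be symmetric, with off-diagonal entries that vanish wherever $|\hat\Sigma_{ij}|\le\lambda$. For any function $f$, every linear rule with direction $f(\tilde\Sigma)\zeta$ has excess risk at least $c\,\psi(\varepsilon^{1/2})$.*

*(b) Let $w$ minimize $\|w\|_1$ subject to $\|\hat\Sigma w-(\bar X_2-\bar X_1)\|_\infty\le\lambda$, as in Cai and Liu (2011). Every linear rule with direction $w$ has excess risk at least $c\,\psi(\varepsilon^{1/(1+\omega)})$.*

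The exponents $\omega/2$ and $\omega/(1+\omega)$ are both strictly smaller than the optimal exponent $\min(\omega,1/2)$.

## 4 Extensions

### 4.1 Sparse mean difference

The same transition occurs in the more classical model where few features differ in mean.

**Theorem 4.** *Replace $\zeta$ by $\delta$ in Assumption 2. Under Assumption 3 and for $\varepsilon\le\varepsilon_0$, the minimax excess risk has order $\sqrt\varepsilon$ if $1<M<9$ and order $\varepsilon^{\omega(M)}$ if $M>9$.*

### 4.2 Estimation of the whitening matrix

**Theorem 5.** *Suppose Assumption 3 holds and $\ln p/n\le\varepsilon_0$. With suprema over Assumption 1,*

$$\inf_{\hat W}\sup\mathbb E\|\hat W-\Sigma^{-1/2}\|^2\ge c\qquad(M>1),$$

$$\inf_{\hat W}\sup\mathbb E\|\hat W-\Sigma^{-1/2}\|_{2\to\infty}^2\asymp r_M(\ln p/n)\qquad(M>1,\ M\ne9).$$

## 5 Discussion

Sparsity after whitening gives Bayes consistency under weak idiosyncratic dependence, even though the whitening matrix cannot be learned in spectral norm. The strength of that dependence sets the polynomial rate.

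At the single value $M=9$ our bounds differ by one logarithm, and we have not determined the exact order there. We have also assumed Gaussian classes with equal priors, and Algorithm 1 uses $s,d,M,B$ and the normalization $\Psi\succeq I$. Adaptation to these quantities is left open.

## 6 Proofs of Stated Results

### 6.1 Preliminary results

In proving upper bounds we may take $M>2$, since $\mathcal C(M)\subset\mathcal C(3)$ otherwise. Taking $\varepsilon_0$ small makes $n$ and $p$ as large as needed. Every matrix in $\mathcal C(M)$ has operator norm at most $M$ on $\ell_1$, $\ell_2$ and $\ell_\infty$.

For $A,\Psi\succeq I$ and $D=A-\Psi$, we have

$$A_\theta^{-1}-\Psi_\theta^{-1}=-\cos^2\theta\,\Psi_\theta^{-1}DA_\theta^{-1},\qquad AA_\theta^{-1}-\Psi\Psi_\theta^{-1}=\sin^2\theta\,\Psi_\theta^{-1}DA_\theta^{-1}.$$

Together with (2.1), these give

$$\|(A^{\pm1/2}-\Psi^{\pm1/2})z\|\le\int_0^{\pi/2}\|DA_\theta^{-1}z\|\,d\theta.\tag{6.1}$$

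The following lemma is the key estimate.

**Lemma 1.** *Let $\omega\in(0,1)$ and $M\ge1$ be any numbers with $(M-1)\gamma(\omega)\le1$. If $\Psi\in\mathcal C(M)$, $v\in\mathcal V_s$ and $x=\Psi^{-1}v$, then*

$$|x|_{(k)}\le20e\,\omega^{-2}k^{-1/2}(s/k)^{\omega/2}\qquad(k\ge1).$$

*Proof.* Write $\gamma=\gamma(\omega)$ and $\alpha=2/(1+\omega)\in(1,2)$. Fix $\tau>0$ and set $m_i=\max(|x_i|,\tau)^{\alpha/2-1}$ and $y_i=m_ix_i$. Define the symmetric array

$$g_{ij}=\tfrac12\Psi_{ij}x_ix_j(m_i^2+m_j^2)-(1+\gamma)\Psi_{ij}y_iy_j+\tfrac\gamma2|\Psi_{ij}|(y_i^2+y_j^2).$$

The equation $\Psi x=v$ and the two conditions defining $\mathcal C(M)$ give

$$\sum_{i,j}g_{ij}\le\sum_im_i^2x_iv_i-(1+\gamma-\gamma M)\|y\|^2\le Q:=\sum_i|x_i|^{\alpha-1}|v_i|.\tag{6.2}$$

Since $\|x\|\le1$, Hölder's inequality gives

$$Q\le\|v\|_{2/(3-\alpha)}\le\|v\|_1^{2-\alpha}\|v\|^{\alpha-1}\le s^{1-\alpha/2}.$$

We claim that every $g_{ij}$ is nonnegative. This is clear if $x_ix_j=0$. Otherwise suppose $|x_i|\ge|x_j|$, and put $u=\ln(m_j/m_i)$ and $t=\ln|y_i/y_j|$. Then $u+t=\ln|x_i/x_j|$ and $0\le u\le\frac{\omega}{1+\omega}(u+t)$, so $0\le u\le\omega t$. Moreover,

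$$g_{ij}=|\Psi_{ij}y_iy_j|\,\{\gamma\cosh t\pm(\cosh u-1-\gamma)\},$$

where the sign is that of $\Psi_{ij}x_ix_j$. With the plus sign the expression in braces is nonnegative. With the minus sign it is at least $\cosh(\omega t)-\cosh u\ge0$, by the definition of $\gamma$.

Now let $\Psi_{ij}x_ix_j<0$ and $|x_j|\le\tau/e$, with $|x_i|$ arbitrary. We claim that

$$g_{ij}\ge\tfrac14\omega^2\tau^{\alpha-2}|\Psi_{ij}x_ix_j|.\tag{6.3}$$

If $|x_i|\le\tau$, then $u=0$ and $|y_iy_j|=\tau^{\alpha-2}|x_ix_j|$. The expression in braces is at least $2\gamma$, and taking $t=1$ in (1.1) shows that $2\gamma\ge\omega^2/4$. If $|x_i|>\tau$, then $t\ge u/\omega+1$. The expression in braces is then at least $\cosh(u+\omega)-\cosh u\ge e^u\omega^2/2$, while $e^u|y_iy_j|=\tau^{\alpha-2}|x_ix_j|$. This proves (6.3).

Since $\Psi_{jj}\ge1$, the $j$th equation of $\Psi x=v$ implies

$$x_j^2\le|x_jv_j|+\sum_{i:\,\Psi_{ij}x_ix_j<0}|\Psi_{ij}x_ix_j|.$$

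Sum this over $|x_j|\le\lambda:=\tau/e$ and apply (6.2) and (6.3). For every $\lambda>0$ we obtain

$$\sum_{|x_j|\le\lambda}x_j^2\le(1+4\omega^{-2})\tau^{2-\alpha}Q\le G\lambda^{2-\alpha},\qquad G=5e\,\omega^{-2}s^{1-\alpha/2}.$$

Thus at most $2G\lambda^{-\alpha}$ entries have modulus in $(\lambda,2\lambda]$. Summing dyadically, at most $4G\lambda^{-\alpha}$ have modulus above $\lambda$. Hence $|x|_{(k)}\le(4G/k)^{1/\alpha}$, which gives the result. ∎

From now on $\omega=\omega(M)$. Put $\Gamma_k(x)=k^{-1/2}\|H_kx\|_1+\|x-H_kx\|$.

**Lemma 2.** *There is $c_1>0$ such that the following holds with $\omega_\theta=\omega+c_1\theta^2$. For $\Psi\in\mathcal C(M)$, $v\in\mathcal V_s$ and $0\le\theta\le\pi/2$,*

$$|\Psi_\theta^{-1}v|_{(k)}\le Ck^{-1/2}\min(1,s/k)^{\omega_\theta/2}.$$

*For $k\ge s$ we also have*

$$\Gamma_k(\Psi_\theta^{-1}v)\le C(s/k)^{\omega_\theta/2},\qquad \Gamma_k(\Psi^{-1/2}v)\le C\psi(s/k)^{1/2}.$$

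*Proof.* By convexity, $\gamma$ is Lipschitz on $[\omega,(1+\omega)/2]$. For small $c_1$ this interval contains every $\omega_\theta$, and $\gamma(\omega_\theta)\le(1+\theta^2)\gamma(\omega)$. Now $\Psi_\theta\in\mathcal C(1+(M-1)\cos^2\theta)$ and $(1+\theta^2)\cos^2\theta\le1$. So Lemma 1 applies with exponent $\omega_\theta$. Together with $\|\Psi_\theta^{-1}v\|\le1$, it gives the first bound. Summation gives the second.

For the third, a Gaussian integral shows that

$$\int_0^{\pi/2}\eta^{\omega_\theta/2}\,d\theta\le C\psi(\eta)^{1/2}\qquad(0<\eta\le1).\tag{6.4}$$

Let $x=\Psi^{-1/2}v$. Since $\|H_k\cdot\|_1$ is a norm, (2.1) and (6.4) give $\|H_kx\|_1\le C\{k\psi(s/k)\}^{1/2}$. Hence $|x|_{(i)}^2\le C\psi(s/i)/i$ for $i\ge s$. Summing over $i>k$ bounds the tail. ∎

All lower bounds use one construction. Take disjoint sets $I_0,\dots,I_J$ of sizes $N_0=s,N_1,\dots,N_J$, and let $u_j=N_j^{-1/2}\mathbf 1_{I_j}$. A *chain* is a matrix

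$$\Psi=(1+2a)I-\sum_{j=0}^{J-1}a_j(u_ju_{j+1}^\top+u_{j+1}u_j^\top),\qquad0<a_j\le a.$$

It preserves the span of the $u_j$. Write $b=u_J^\top\Psi^{-1/2}u_0$ and $b'=u_J^\top\Psi^{-1}u_0$.

**Lemma 3.** *There are chains in $\mathcal C(M)$, with $a$ depending only on $M$, that have the following properties.*

*(a) For $M>1$, $J=1$ and any $N_1\ge s$, we have $a_0=a\sqrt{s/N_1}$ and $b,b'\ge c\sqrt{s/N_1}$.*

*(b) For $M>2$ and any $J\ge1$, we have $N_{j+1}=\lceil h^2N_j\rceil$ with $h=h(M)>1$, and*

$$b'\ge c(s/N_J)^{\omega/2},\qquad b\ge c\,\psi(s/N_J)^{1/2}.$$

*Proof.* On the span of the $u_j$, a chain acts as a tridiagonal matrix $\mathcal J\succeq I$. Thus $\Psi\succeq I$. A row indexed by $I_j$ has absolute sum

$$1+2a+a_j\sqrt{N_{j+1}/N_j}+a_{j-1}\sqrt{N_{j-1}/N_j},\tag{6.5}$$

with undefined terms omitted. Cramer's rule and $\mathcal J_\theta\preceq\mathcal J$ give

$$b'=\frac{\prod_ja_j}{\det\mathcal J},\qquad u_J^\top\Psi_\theta^{-1}u_0=\frac{\cos^{2J}\theta\,\prod_ja_j}{\det\mathcal J_\theta}\ge b'\cos^{2J}\theta .$$

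By (2.1), $b\ge cb'/\sqrt J$. Part (a) follows on taking $a=(M-1)/3$.

For (b), let $t>0$ attain the supremum in (1.1). Such a $t$ exists because $0<\omega<1$. Set

$$h=e^t,\qquad a=\frac{M-1}{2(1+\cosh t)},\qquad a_j=ah\sqrt{N_j/N_{j+1}}.$$

Then (6.5) is at most $1+2a+ah+a/h=M$. Equation (1.1) says precisely that $1+2a=a(h^\omega+h^{-\omega})$. Also

$$0\le1-a_j^2/a^2\le1/N_{j+1}\le h^{-2(j+1)},$$

so $\prod_ja_j\ge ca^J$.

Write $\det\mathcal J=\prod_{j=0}^J\pi_j$, where $\pi_0=1+2a$ and $\pi_{j+1}=1+2a-a_j^2/\pi_j$. The number $\pi_*=ah^\omega$ satisfies $\pi_*=1+2a-a^2/\pi_*$. By induction $\pi_j\ge\pi_*$, and

$$\pi_{j+1}-\pi_*\le h^{-2\omega}(\pi_j-\pi_*)+Ch^{-2(j+1)}.$$

Therefore $\sum_j(\pi_j-\pi_*)\le C$ and $\det\mathcal J\le C\pi_*^J$. This gives $b'\ge ch^{-\omega J}$. Both claims now follow from $h^{2J}\le N_J/s$. ∎

### 6.2 Proof of Theorem 1

The bounds in (a) follow from Lemma 2. For sharpness, take $v=u_0$ and the chain of Lemma 3(b) with the least $J\ge1$ such that $N_J\ge k$. Then $N_J\le Ck$. At every coordinate in $I_J$, the vectors $\Psi^{-1}v$ and $\Psi^{-1/2}v$ equal $b'/\sqrt{N_J}$ and $b/\sqrt{N_J}$ respectively.

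For (b), let $D=\Psi'-\Psi$. Then $\|D\|\le2M$ and $\|De_j\|^2\le2M\eta$. Hence $\|Dx\|\le C\Gamma_k(x)$ for $k=\lfloor1/\eta\rfloor$. The upper bound follows from (6.1), Lemma 2 and (6.4), applied to each $e_j$.

For the lower bound, use Lemma 3(b) with $s=1$ and the least $J\ge1$ such that $N_{J-1}\ge a/\eta$. Then $N_J\le C/\eta$. Obtain $\Psi'$ by moving $I_J$ to a disjoint set of unused coordinates. The entries change by at most $a/N_{J-1}\le\eta$, while

$$\|(\Psi^{-1/2}-\Psi'^{-1/2})u_0\|^2=2b^2\ge c\,\psi(\eta).\qquad∎$$

### 6.3 Proof of Theorem 2

We first remove the factors, in the population and then in the sample.

**Lemma 4.** *Under Assumption 1, for $v\in\mathcal V_s$ and $s\le p$,*

$$\|(\Sigma^{-1/2}-\Psi^{-1/2})v\|+\|L^\top\Sigma^{-1/2}v\|\le C\psi(s/p)^{1/2},$$

$$\|(\Sigma^{-1}-\Psi^{-1})v\|+\|L^\top\Sigma^{-1}v\|\le C(s/p)^{\omega/2}.$$

*Proof.* Let $x=\Psi_\theta^{-1}v$, $x'=\Sigma_\theta^{-1}v$ and $x_\perp=x-UU^\top x$. The bound on $\|U\|_{2\to\infty}$ and Lemma 2 give

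$$\|U^\top x\|\le C\Gamma_p(x)\le C(s/p)^{\omega_\theta/2}.$$

Since $L^\top x_\perp=0$, we have $\Sigma_\theta(x'-x_\perp)=\Psi_\theta UU^\top x$. Thus $\|x'-x_\perp\|_{\Sigma_\theta}\le M\|U^\top x\|$, and in particular $\|x'-x\|\le C\|U^\top x\|$. Taking $\theta=0$ proves the second claim. Integrating in $\theta$ bounds the first term of the first claim.

For the remaining term, use

$$LL^\top\Sigma^{-1/2}v=\Sigma^{1/2}v-\Psi\Sigma^{-1/2}v.$$

The right side has norm at most $C\sqrt s$, because $v^\top\Sigma v\le\|\Sigma\|_{\max}\|v\|_1^2\le Cs$. Hence $\|L^\top\Sigma^{-1/2}v\|\le C\sqrt{s/p}\le C\psi(s/p)^{1/2}$. ∎

**Lemma 5.** *With probability at least $1-Cp^{-2}$, for all $j\le p$ and $i=1,2$,*

$$\|\Pi e_j\|\le Cp^{-1/2},\qquad\|L^\top Pe_j\|\le CK^{-1/2},\qquad\|P(\bar X_i-\mu_i)\|_\infty\le CK^{-1/2},\tag{6.6}$$

*and, for all $k\le K$ and all $k$-sparse $u,v$,*

$$|u^\top(S-\Psi)v|\le C_0\sqrt{k/K}\,\|u\|\|v\|.\tag{6.7}$$

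*Proof.* We may write $(n-2)\hat\Sigma=X^\top X$ with $X=FL^\top+E$. Here $F$ and $E$ are independent, with $n-2$ independent rows distributed as $\mathcal N(0,I_d)$ and $\mathcal N(0,\Psi)$ respectively. Standard Gaussian matrix bounds (Vershynin, 2018, Chapter 4) and a union bound over supports show that, with the stated probability:

- the singular values of $F$ lie in $[\sqrt n/2,2\sqrt n]$, and $\|E\|\le C\sqrt p$;
- $\|F^\top Ee_j\|\le C\sqrt{n\ln p}$ for all $j$, and $\|\bar X_i-\mu_i\|_\infty\le CK^{-1/2}$;
- (6.7) holds with $E^\top E/(n-2)$ in place of $S$ and $C$ in place of $C_0$.

In particular, $\|Ev\|\le C\sqrt n\|v\|$ for $K$-sparse $v$, and $\|Xe_j\|\le C\sqrt n$. If $d=0$ we are done.

Otherwise let $\hat U$ contain the $d$ leading right singular vectors of $X$. Weyl's inequality gives $\sigma_d(X)\ge c\sqrt{np}$, so

$$\|\Pi e_j\|\le\|Xe_j\|/\sigma_d(X)\le Cp^{-1/2}.$$

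Thus $\|\Pi\|_{\max}\le C/p$, which also proves the last bound in (6.6).

Put $G=L^\top\hat U$. From $X\hat U=FG+E\hat U$ we get $\sigma_d(G)\ge c\sqrt p$. The singular value decomposition gives $(X\hat U)^\top XP=0$ and $\|XPe_j\|\le\|Xe_j\|$. Consequently

$$\|F^\top XPe_j\|\le\sigma_d(G)^{-1}\|E\|\,\|XPe_j\|\le C\sqrt n.$$

The middle bound in (6.6) now follows from

$$F^\top F\,L^\top Pe_j=F^\top XPe_j-F^\top Ee_j+F^\top E\Pi e_j .$$

Finally, each column of $XP-E=FL^\top P-E\Pi$ has norm at most $C\sqrt{n/K}$. So $\|(XP-E)v\|\le C\sqrt{nk/K}\|v\|$ for $k$-sparse $v$. Expanding $(XPu)^\top(XPv)$ proves (6.7). ∎

Work on the event of Lemma 5, and put $\rho=r_M(\varepsilon)^{1/2}$. We use repeatedly that $s/K\asymp\varepsilon$, $K\le p$ and $\sqrt\varepsilon+\psi(\varepsilon)\le C\rho^2$.

*Termination.* In Step 3 we have $2^l\le k\le K$, and both $u$ and $v$ are $k$-sparse. By (6.7), every set (2.2) contains $\Psi$. When a test fails,

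$$u^\top(A-S)v=\|u\|^2>2C_0\sqrt{k/K}\,\|u\|\|v\|.$$

The projection therefore moves $A$ by at least $K^{-1/2}$ in Frobenius norm. By convexity, $\|A-\Psi\|_F^2$ decreases by at least $1/K$. Its initial value is less than $M^2p$, so the algorithm does not abort. Let $A,\hat\zeta$ be the final values and put $D=A-\Psi$.

*Whitening error.* For each tested block $v$, the passed test and (6.7) give $\|H_k(Dv)\|\le3C_0\sqrt{k/K}\|v\|$. The other entries of $Dv$ have squared norm at most

$$\|Dv\|_1^2/k\le4M^22^l\|v\|^2/k.$$

By the choice of $k$, we get $\|Dv\|\le C(2^l/K)^{1/4}\|v\|$.

Apply Lemma 2 to $A$ and $\hat\zeta/B$. Sum the last bound over the blocks, and use $\|D\|\le2M$ for the entries beyond rank $K$. At each grid point this gives

$$\|DA_\theta^{-1}\hat\zeta\|\le C\phi(\theta),\qquad\phi(\theta)=\sum_{l:\ s\le2^l\le K}(2^l/K)^{1/4}(s/2^l)^{\omega_\theta/2}.\tag{6.8}$$

Here the first summand absorbs the blocks with $2^l<s$, and the last absorbs the tail.

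The left side of (6.8) is $C$-Lipschitz in $\theta$, and $\phi$ is nonincreasing. Rounding $\theta$ up to the grid therefore extends (6.8) to all $\theta$, at an additional cost $C/n$. By (6.1) and (6.4),

$$\|(A^{\pm1/2}-\Psi^{\pm1/2})\hat\zeta\|\le C\varepsilon^{1/4}\sum_{0\le j\le\log_2(K/s)}\frac{2^{j(1-2\omega)/4}}{\sqrt{1+j}}+\frac Cn\le C\rho.\tag{6.9}$$

Indeed, the sum is bounded if $\omega>1/2$. It is $O(\sqrt{\ln(e/\varepsilon)})$ if $\omega=1/2$, and it is comparable to its last term if $\omega<1/2$.

*The whitened direction.* Let $\beta_0=\Psi^{-1/2}\zeta$. Since $\beta=\Sigma^{-1/2}\zeta$, Lemma 4 gives $\|\beta-\beta_0\|+\|L^\top\beta\|\le C\rho$. From $\delta=\Psi\beta+LL^\top\beta$ we get

$$\hat\delta-\Psi^{1/2}\zeta=P\Psi(\beta-\beta_0)+\big\{P(\bar X_2-\bar X_1-\delta)+PLL^\top\beta-\Pi\Psi\beta_0\big\}.$$

The first term has Euclidean norm at most $C\rho$. By (6.6), the term in braces has sup norm at most $CK^{-1/2}$.

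Put $\xi=\hat\zeta-\zeta$, so that $\|\xi\|_1\le2B\sqrt s$. Optimality in Step 2 gives $\xi^\top(A^{1/2}\hat\zeta-\hat\delta)\le0$. With (6.9), this yields

$$\|\xi\|^2\le\xi^\top\Psi^{1/2}\xi\le\xi^\top(\Psi^{1/2}-A^{1/2})\hat\zeta+\xi^\top(\hat\delta-\Psi^{1/2}\zeta)\le C\rho\|\xi\|+C\sqrt\varepsilon .$$

Hence $\|\xi\|\le C\rho$.

*Classification error.* Let $x=A^{-1/2}\hat\zeta$. By (6.9) and the bound on $\xi$, we have $\|x-\beta_0\|\le C\rho$. By Lemma 2, $\Gamma_K(x)\le C\rho$. Put $\kappa=\frac12w^\top(\bar X_1+\bar X_2-\mu_1-\mu_2)$. Then (6.6) gives

$$\|w-x\|+\|L^\top w\|+|\kappa|\le C\Gamma_K(x)\le C\rho .$$

It follows that $\|\Sigma^{1/2}w-\zeta\|=\|w-\beta\|_\Sigma\le C\rho$.

Let $\vartheta$ be the angle between $\Sigma^{1/2}w$ and $\zeta$. For small $\varepsilon_0$ we have $\|w\|_\Sigma\ge c$ and $1-\cos\vartheta\le C\rho^2$. The error of the rule is

$$\hat R=\frac12\sum_\pm\Phi\Big(-\frac{\|\zeta\|\cos\vartheta}{2}\pm\frac{\kappa}{\|w\|_\Sigma}\Big).$$

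The terms linear in $\kappa$ cancel, and $\Phi',\Phi''$ are bounded. Hence $\hat R\le R_F+C\rho^2$. ∎

### 6.4 Proof of Theorem 3

The upper bound follows from Theorem 2, since $p^{-2}\le\varepsilon$.

*The hypotheses.* Take a chain from Lemma 3 with $N=N_J\le n$. Its size is chosen below. Place $I_0,\dots,I_{J-1}$ in the first quarter of the coordinates, and let $I_J=T$ vary within the second quarter. Write $u_T$ for $u_J$ and $\Psi_T$ for the chain.

Let the columns of $U$ be normalized indicators of $d$ disjoint sets of size $\lfloor p/(2d)\rfloor$ in the second half, and let $\lambda_k=p$. Define

$$\Sigma_T=LL^\top+\Psi_T,\qquad\mu_2=-\mu_1=\tfrac12\Sigma_T^{1/2}u_0.$$

Assumptions 1 and 2 hold, with $\zeta=u_0$. The matrix $\Sigma_T$ is block diagonal with respect to the two halves. Thus $\beta_T=\Psi_T^{-1/2}u_0$, and

$$\beta_T-\beta_{T'}=b(u_T-u_{T'}),\qquad\|\beta_T\|=\|\beta_{T'}\|\le1.$$

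By the Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), a set of size $m\ge8N$ has a family $\mathcal T$ of $N$-subsets with pairwise intersections at most $N/2$ and $\ln|\mathcal T|\ge cN\ln(m/N)$. Apply this to the second quarter. Assumption 3 gives $\ln|\mathcal T|\ge cN\ln p$, and distinct members satisfy $\|u_T-u_{T'}\|\ge1$.

By (6.1), the means under $T$ and $T'$ differ by at most $C\|\Psi_T-\Psi_{T'}\|$. Since $\Sigma_T,\Sigma_{T'}\succeq I$, the Kullback–Leibler divergence between the training distributions is at most

$$Cn\|\Psi_T-\Psi_{T'}\|_F^2\le Cna_{J-1}^2.$$

By Fano's inequality, every estimator of $T$ has average error probability at least $1/2$, provided that

$$na_{J-1}^2\le c_2N\ln p\tag{6.10}$$

for a sufficiently small constant $c_2$.

*Reduction from classification.* Let $\mathcal E_T(g)$ be the excess risk of an arbitrary rule $g$. We claim that

$$\mathcal E_T(g)+\mathcal E_{T'}(g)\ge cb^2\qquad(T\ne T').\tag{6.11}$$

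Let $\varphi_T$ be the density of $\mathcal N(0,\Sigma_T)$ and let $g_T$ be the Bayes rule. The class densities are $\varphi_T(x)\exp(\pm\beta_T^\top x/2-1/8)$. Hence

$$\mathcal E_T(g)\ge c\int_{g\ne g_T}|\beta_T^\top x|\,\varphi_T(x)\,dx.$$

The determinants of $\Sigma_T$ and $\Sigma_{T'}$ agree, so $\varphi_{T'}/\varphi_T=\exp(-x^\top\Omega x/2)$ with $\Omega=\Sigma_{T'}^{-1}-\Sigma_T^{-1}$. This matrix has rank two and norm at most one.

Let $V$ be spanned by the range of $\Omega$ and by $\beta_T,\beta_{T'}$. It has dimension at most four and is supported on the first half of the coordinates. There the eigenvalues of $\Sigma_T$ lie in $[1,M]$. So under $\varphi_T$, the projection $x_V$ has density at least $c$ on $\{\|x_V\|\le3\}$. On the same set, $\varphi_{T'}\ge c\varphi_T$.

Let $y_1,y_2$ be the coordinates of $x_V$ along the orthogonal directions $\beta_T+\beta_{T'}$ and $\beta_T-\beta_{T'}$. Put $b_0=\|\beta_T-\beta_{T'}\|/2\in[b/2,1]$. The set

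$$\{\|x_V\|\le3,\ \ |y_1|\le b_0/2,\ \ 1\le y_2\le2\}$$

has $\varphi_T$-probability at least $cb_0$. On it, $\beta_T^\top x\ge b_0/2$ and $\beta_{T'}^\top x\le-b_0/2$, so $g$ disagrees with one of the two Bayes rules. This proves (6.11).

Given a trained classifier $\hat g$, estimate $T$ by minimizing $\mathcal E_T(\hat g)$ over $\mathcal T$. Whenever this estimate is wrong, (6.11) forces an excess risk of at least $cb^2/2$. Thus (6.10) implies $\mathcal R\ge cb^2$.

*Choice of chain.* Let $C_1$ be a large constant.

- For $M>1$, use Lemma 3(a) with $N=\lceil C_1\sqrt{sK}\rceil$. Then (6.10) holds and $b^2\ge c\sqrt\varepsilon$.
- For $M>2$, use Lemma 3(b) with the least $J$ such that $N_J\ge C_1K$. Then (6.10) holds and $b^2\ge c\,\psi(\varepsilon)$.

In both cases $\sum_jN_j\le CK$. For small $\varepsilon_0$ this is at most $\min(n,p/4)$, as the construction requires. This proves the lower bounds.

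Finally, $\mathcal R$ is nondecreasing in $s$ and nonincreasing in $n$. If $\varepsilon>\varepsilon_0$, decrease $s$, and then if necessary increase $n$ to a constant multiple of $\ln p$, until $\varepsilon_0/4\le\varepsilon\le\varepsilon_0$. Assumption 3 is preserved for large $p$. Hence $\mathcal R\ge c$, which proves the last assertion. ∎

### 6.5 Proof of Proposition 1

Use a chain from Lemma 3(b) with $\Sigma=\Psi$ and $\zeta=u_0=e_1$. A linear rule with direction $w\ne0$ has error at least $\Phi(-|\cos\vartheta|/2)$, where $\vartheta$ is the angle between $\Sigma^{1/2}w$ and $\zeta$. Its excess risk is therefore at least

$$c\sin^2\vartheta\ge c\min_t\|tw-\beta\|^2.$$

The last bound also holds for $w=0$. With the stated probability, $\|\hat\Sigma-\Sigma\|_{\max}$ and $\|\bar X_2-\bar X_1-\delta\|_\infty$ are at most $C\sqrt\varepsilon\le\lambda/2$.

(a) Take the least $J\ge1$ with $N_{J-1}\ge2a/\lambda$. Every off-diagonal entry of $\hat\Sigma$ in a row of $I_J$ has modulus at most $\lambda$. So $w=f(\tilde\Sigma)e_1$ vanishes on $I_J$, and $\|tw-\beta\|^2\ge b^2\ge c\,\psi(\sqrt\varepsilon)$ for all $t$.

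(b) Put $k=\lceil\varepsilon^{-1/(1+\omega)}\rceil$, and take the least $J$ with $N_J\ge C_3k$. Theorem 1 gives

$$\|\Sigma H_k\beta-\delta\|_\infty\le M|\beta|_{(k)}\le C\sqrt\varepsilon .$$

The vector $H_k\beta$ is fixed and has norm at most one. Bernstein's inequality gives $\|(\hat\Sigma-\Sigma)H_k\beta\|_\infty\le C\sqrt\varepsilon$ with the stated probability. So $H_k\beta$ is feasible, and Lemma 2 yields $\|w\|_1\le C\{k\psi(1/k)\}^{1/2}$.

In particular, $\sqrt\varepsilon\,\|w\|_1\le C\varepsilon^{\omega/(1+\omega)}$. Since $\delta_1=(\Psi^{1/2})_{11}\ge1$, the first constraint implies $(\Sigma w)_1\ge1/2$ for small $\varepsilon_0$. Hence $\|w\|\ge1/(2M)$. On the other hand, because $\omega<1$, a large $C_3$ gives

$$\frac{|u_J^\top w|^2}{b^2}\le C\frac{k\psi(1/k)}{N_J\psi(1/N_J)}<\frac1{36M^2}.$$

If $\|tw-\beta\|\le b/2$, then $|t|\le3M$ and $|t\,u_J^\top w|\ge b/2$, which contradicts this bound. The excess risk is thus at least $cb^2\ge c\,\psi(\varepsilon^{1/(1+\omega)})$. ∎

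### 6.6 Theoretical results for Section 4

*Proof of Theorem 4.* In Algorithm 1, replace $\hat\zeta$ by the Euclidean projection $z$ of $\bar X_2-\bar X_1$ onto $B\mathcal V_s$, and output $w=PH_K(A^{-1}z)$. The termination proof is unchanged. Let $\rho^2$ denote the claimed rate.

The projection inequality gives

$$\|z-\delta\|^2\le\|z-\delta\|_1\|\bar X_2-\bar X_1-\delta\|_\infty\le C\sqrt\varepsilon .$$

By (6.8) at $\theta=0$, we have $\|(A^{-1}-\Psi^{-1})z\|\le C\phi(0)\le C\rho$. Lemmas 2 and 4 give

$$\Gamma_K(A^{-1}z)+\|\beta-\Psi^{-1}\delta\|+\|L^\top\beta\|\le C\rho .$$

In particular, $\|\zeta\|^2=\delta^\top\beta\asymp1$. The last part of Section 6.3 now applies with $x=A^{-1}z$ and $\beta_0=\Psi^{-1}\delta$.

For the lower bound, take $\mu_2=-\mu_1=u_0/2$ in Section 6.4. Then $\beta_T=\Psi_T^{-1}u_0$, and the constant $1/8$ in the class densities becomes $u_0^\top\beta_T/8\le1/8$. The same argument gives the lower bound $cb'^2$, and Lemma 3 gives the stated rates. ∎

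*Proof of Theorem 5.* For the upper bound, omit Step 2, run the tests of Step 3 on all of $e_1,\dots,e_p$ in place of $\hat\zeta$, and return $\hat W=A^{-1/2}$. The termination proof is unchanged. With $s=1$, (6.9) and Lemma 4 bound the squared error of every row by $Cr_M(\ln p/n)$. Off the event of Lemma 5 the loss is bounded by a constant.

For the row-wise lower bound, take $s=1$ in Section 6.4. The rows $\beta_T$ of the matrices $\Sigma_T^{-1/2}$ are at distance at least $b$ from one another, so Fano's inequality gives risk at least $cb^2$.

For the spectral bound, use the same $L$ and the same packing, with zero means, $N=\lceil C_1K\rceil$ and $\Psi_T=I+(M-1)u_Tu_T^\top\in\mathcal C(M)$. The divergences are at most $Cn$, while $\ln|\mathcal T|\ge cC_1n$. For $T\ne T'$,

$$\|\Sigma_T^{-1/2}-\Sigma_{T'}^{-1/2}\|=(1-M^{-1/2})\,\|u_Tu_T^\top-u_{T'}u_{T'}^\top\|\ge c .$$

Fano's inequality completes the proof. ∎
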